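# Semi-Infinite Programming: Strong Stability depends on the Order of the Perturbations

Claude

*Autonomous unpublished manuscript*

A stationary point is strongly stable in Kojima's sense if it persists, and stays locally unique, under all perturbations that are small up to second order. We ask what happens if the perturbations are required to be small up to order $k$. For finite problems nothing changes. For smooth semi-infinite problems whose index set is an interval, we give an algebraic characterization for every $k\in\{2,3,\dots,\infty\}$. It involves the orders of the active indices, a constraint qualification of Hermite type and two quadratic forms. With $n$ variables and $m$ equality constraints, the resulting notions are pairwise different for $2\le k\le 2(n-m-1)$ and do not change afterwards. For local minimizers, in contrast, all the notions coincide on every Whitney regular index set of any dimension.

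*Keywords:* Semi-infinite programming, strong stability, higher order perturbations, degenerate active index, constraint qualification

*Mathematics Subject Classification:* 90C34, 90C31

## 1. Introduction

Let $Y\subset\mathbb R^r$ be compact and let $f$, $H=(h_1,\dots,h_m)$ and $G$ be smooth, that is, of class $C^\infty$. We identify the triple $P=(f,H,G)$ with the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\mathbb R^n,\quad H(x)=0,\quad G(x,y)\ge 0,\ y\in Y. \tag{1}$$

For background we refer to [5].

Kojima [10] defined strong stability of stationary points for finite problems and characterized it under the Mangasarian-Fromovitz constraint qualification. Rückmann [12] did so for semi-infinite problems under the extended qualification EMFCQ, including cases where the reduction approach fails. Günzel and Jongen [4] in the finite case, and Dorsch, Günzel, Guerra-Vázquez and Rückmann [3] for (1), proved that the constraint qualification follows from strong stability. The concept is used, for instance, in the analysis of discretization methods [13].

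In these papers a perturbation is small if its derivatives up to order two are small. The proof in [3], however, only uses small multiples of fixed smooth functions, and these are small to every order. This suggests a question which does not seem to have been considered: *can every failure of strong stability be detected by perturbations that are small to every order?*

For finite problems the answer is yes (Remark 3.4). For (1) it is no. Let us speak of $C^k$-strong stability if derivatives up to order $k$ are measured. In the problem

$$\text{minimize } x_1+x_2^2-x_3^2\quad\text{subject to}\quad y^3+x_2y+x_1\ge0,\ y\in[0,1], \tag{2}$$

the origin turns out to be $C^3$-strongly stable but not strongly stable.

Our main result, Theorem 3.8, characterizes $C^k$-strong stability for every $k$ when $Y$ is an interval. It assumes neither a constraint qualification nor any regularity of the active indices. It yields a hierarchy of notions which is strict exactly up to $k=2(n-m-1)$. It also shows that, on an interval, a stable point which is not a local minimizer satisfies a linear independence condition of Hermite type, which is stronger than EMFCQ (Corollary 3.9).

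Local minimizers behave differently. If $Y$ is Whitney regular and EMFCQ holds, their strong stability is decided by polynomial perturbations of degree at most $2n$ (Theorem 3.3). We do not characterize the stable non-minimizers for $r\ge2$.

The closest earlier result is that of [12], and no novelty is claimed for the case $k=2$ of Theorem 3.8. The use of the mapping degree and the comparison of inertia on nested subspaces go back to [10], see also [6]. We apply the degree to Robinson's normal map [11]. The curvature term in (5) expresses Kawasaki's envelope-like effect [9], and Lemma 2.6 is an elementary local relative of the representation theorems for nonnegative polynomials in [8].

Section 2 fixes the notation and collects the tools. Section 3 contains the results and their proofs.

## 2. Definitions and basic results

Throughout, $\bar x$ is a stationary point of the smooth problem $P$, and $B_\delta$ is the closed ball of radius $\delta$ around $\bar x$. Derivatives $Df$ are row vectors and $\nabla f=Df^\top$. All measures are nonnegative with finite support, and $\mu(y)$ is the mass of the atom $y$. A *cut-off function at a point* is a smooth function with values in $[0,1]$ which equals one near that point and has sufficiently small support. The index $\operatorname{ind}Q$ of a quadratic form is its number of negative eigenvalues. The form on $\{0\}$ counts as positive definite.

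### Strong stability of order $k$

An index $y\in Y$ is *active* at a feasible point $x$ if $G(x,y)=0$. A *multiplier* at $x$ is a pair $(\lambda,\mu)$, with $\lambda\in\mathbb R^m$ and $\mu$ a measure on the active indices, such that

$$L=f+\lambda^\top H-\int G(\cdot,y)\,d\mu(y)$$

satisfies $DL(x)=0$. The point $x$ is *stationary* if it has a multiplier.

For a triple $\tilde P$ of class $C^l$, let $\|\tilde P\|_{l,\delta}$ be the largest modulus of the partial derivatives of order at most $l$ of its components, taken on $B_\delta$ and $B_\delta\times Y$, respectively.

**Definition 2.1.** Let $k\in\{2,3,\dots,\infty\}$. The point $\bar x$ is *$C^k$-strongly stable* if there is $\delta^*>0$ with the following property. For each $\delta\in(0,\delta^*]$ there are $\gamma>0$ and an integer $l$ with $2\le l\le k$ such that every problem $\hat P$ of class $C^k$ with $\|\hat P-P\|_{l,\delta^*}<\gamma$ has exactly one stationary point in $B_{\delta^*}$, and this point lies in $B_\delta$.

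For finite $k$ one may take $l=k$. The case $k=2$ is strong stability as in [3, 12]. The property becomes weaker as $k$ grows.

### Constraint qualification

EMFCQ holds at $\bar x$ if $DH(\bar x)$ has rank $m$ and some $\xi\in\ker DH(\bar x)$ satisfies $D_xG(\bar x,y)\xi>0$ for all active $y$. A local minimizer satisfying EMFCQ is stationary [5].

**Lemma 2.2** ([3, Lemma 2.4]). *EMFCQ fails at $\bar x$ if and only if some pair $(\lambda,\mu)\neq0$, with $\mu$ a measure on the active indices, satisfies*

$$\lambda^\top DH(\bar x)-\int D_xG(\bar x,y)\,d\mu(y)=0. \tag{3}$$

The following consequences are standard, cf. [5, 7].

**Lemma 2.3.** *Let EMFCQ hold at $\bar x$. There are $\delta_0,\gamma_0,C_0>0$, independent of $f$, with the following properties.*

(i) *Let $\delta\le\delta_0$ and $\|\hat P-P\|_{2,\delta}\le\gamma_0$, and let $x\in B_\delta$ be feasible for $\hat P$. For all $\lambda$ and all measures $\mu$ on the indices active at $x$,*
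$$\|\lambda\|+\mu(Y)\le C_0\Big\|\lambda^\top D\hat H(x)-\int D_x\hat G(x,y)\,d\mu(y)\Big\|.$$
*In particular, $\hat P$ satisfies EMFCQ at $x$.*

(ii) *If $\|P^\nu-P\|_{2,\delta}\to0$ for some $\delta>0$, then for large $\nu$ the problems $P^\nu$ have feasible points which tend to $\bar x$.*

(iii) *Let $\delta_\nu\le\delta_0$ and $\|P^\nu-P\|_{2,\delta_\nu}\to0$. Let $x^\nu\in B_{\delta_\nu}$ be stationary for $P^\nu$, with $x^\nu\to x$. Then there are multipliers $(\lambda^\nu,\mu^\nu)$ with at most $n$ atoms. Along a subsequence, $\lambda^\nu$, the atoms and their masses converge, and the limit is a multiplier of $P$ at $x$.*

**Proof.** If (i) fails, there are problems tending to $P$, points tending to $\bar x$, and pairs with $\|\lambda\|+\mu(Y)=1$ for which the norm on the right tends to zero. By Carathéodory's theorem, $n+1$ atoms suffice, and a limit contradicts Lemma 2.2. Part (iii) follows from (i) and Carathéodory's theorem for cones.

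For (ii), EMFCQ provides points $x$ arbitrarily near $\bar x$ with $H(x)=0$, $DH(x)$ of rank $m$, and $G(x,\cdot)>0$ on $Y$. Such points persist by the implicit function theorem. □

### Index intervals

In the rest of this section, $Y$ is a compact interval of positive length. Put

$$g=G(\bar x,\cdot),\qquad a=D_xG(\bar x,\cdot),\qquad u_\xi=a\xi,\qquad T=\ker DH(\bar x).$$

Let $Y_0$ be the set of zeros of $g$ in $Y$. The *order* $q(y)\in\{1,2,\dots,\infty\}$ of $y\in Y_0$ is its multiplicity as a zero of $g$, and we put $p(y)=\lceil q(y)/2\rceil$. Odd orders occur only at endpoints. We call $y$ *simple* if it is an interior point of order 2 or an endpoint of order 1. For an endpoint $y$, we read $|s-y|$ as the affine function which agrees with it on $Y$.

**Definition 2.4.** The *Hermite linear independence constraint qualification* (HLICQ) holds at $\bar x$ if the family

$$Dh_i(\bar x),\ 1\le i\le m,\qquad a^{(l)}(y),\ y\in Y_0,\ 0\le l<p(y),$$

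is linearly independent.

HLICQ implies EMFCQ, uniqueness of the multiplier, and finiteness of $Y_0$ and of all orders.

Fix a multiplier $(\lambda,\mu)$ at $\bar x$ and put $A=D^2L(\bar x)$. Let $Y_2(\mu)$ consist of the atoms of $\mu$ which are interior points of order 2. The *lower form* $Q^-$ is defined on the space $T^-$ by

$$\begin{aligned}T^-&=\{\xi\in T\mid u_\xi(y)=0\text{ for all atoms }y,\ \ u_\xi'(y)=0\text{ for all interior atoms }y\text{ with }q(y)>2\},\\ Q^-(\xi)&=\xi^\top A\xi+\sum_{y\in Y_2(\mu)}\mu(y)\,\frac{u_\xi'(y)^2}{g''(y)}.\end{aligned}\tag{4}$$

If all orders are finite, the *upper form* $Q^+$ is defined on $T^+$ by

$$\begin{aligned}T^+&=\{\xi\in T\mid u_\xi^{(l)}(y)=0,\ y\in Y_0,\ 0\le l<p(y)\},\\ Q^+(\xi)&=\xi^\top A\xi+\sum_{y\in Y_0}\mu(y)\,\kappa_y(\xi),\qquad \kappa_y(\xi)=\lim_{Y\ni s\to y}\frac{u_\xi(s)^2}{2g(s)}.\end{aligned}\tag{5}$$

To evaluate the limit, let $q=q(y)$. Put $e_y=1$ if $q$ is even and $e_y(s)=|s-y|$ if $q$ is odd. If $u_\xi$ vanishes to order $p(y)$ at $y$, then near $y$ we have

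$$g=c_y\,e_y\,(s-y)^{2\lfloor q/2\rfloor},\qquad u_\xi=v_y\,e_y\,(s-y)^{\lfloor q/2\rfloor},\qquad \kappa_y(\xi)=\frac{e_y(y)\,v_y(y)^2}{2c_y(y)}, \tag{6}$$

with smooth functions $c_y>0$ and $v_y$. Thus $\kappa_y$ is positive semidefinite of rank at most one. It vanishes for odd $q$ and equals $u_\xi'(y)^2/g''(y)$ for $q=2$. Consequently,

$$T^+\subset T^-,\qquad Q^+\ge Q^-\ \text{ on }T^+. \tag{7}$$

### Two lemmas on coalescing zeros

We use divided differences [1]. By the Hermite-Genocchi formula, $\varphi[z_0,\dots,z_l]$ is the integral of $\varphi^{(l)}(\sum t_jz_j)$ over the standard simplex. Hence, if $\varphi^\nu\to\varphi$ in $C^k$ on a compact interval, $l\le k$, and $z_1^\nu,\dots,z_l^\nu\to y$, then

$$\varphi^\nu[z_1^\nu,\dots,z_l^\nu,\cdot\,]\to\varphi[y,\dots,y,\cdot\,]\quad\text{in }C^{k-l}.$$

A *splitting sequence* at $y\in Y_0$ is a sequence of monic polynomials $R_y^\nu$ of degree $\lfloor q(y)/2\rfloor$ whose roots all lie in $Y$ and tend to $y$. The polynomial $e_yR^\nu_y$ has degree $p(y)$.

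**Lemma 2.5.** *Let HLICQ hold. Let $M^\nu$ be matrices tending to $DH(\bar x)$. For every $y\in Y_0$, let $a^\nu\to a$ in $C^{p(y)}(Y)$ and let $R^\nu_y$ be a splitting sequence. Denote by $T^\nu$ the space of all $\xi\in\ker M^\nu$ for which $a^\nu\xi$ vanishes at the roots of all $e_yR_y^\nu$, counted with multiplicity.*

*Then $\dim T^\nu=\dim T^+$ for large $\nu$, and $T^\nu\to T^+$. If $T^\nu\ni\xi^\nu\to\xi$, then $a^\nu\xi^\nu=v_y^\nu e_yR_y^\nu$, where $v_y^\nu$ tends uniformly near $y$ to the function $v_y$ in (6).*

**Proof.** Let $z_1,\dots,z_{p(y)}$ be the roots of $e_yR^\nu_y$. The conditions belonging to $y$ read $a^\nu[z_1,\dots,z_l]\xi=0$ for $1\le l\le p(y)$. These rows tend to $a^{(l-1)}(y)/(l-1)!$. The limit system has full row rank by HLICQ, so the kernels converge. Newton's interpolation formula gives $v_y^\nu=\pm(a^\nu\xi^\nu)[z_1,\dots,z_{p(y)},\cdot\,]$. □

**Lemma 2.6.** *Let $y\in Y_0$ have finite order $q$. Let $g^\nu\ge0$ on $Y$ and $g^\nu\to g$ in $C^q(Y)$. Along a subsequence, there is a splitting sequence $R_y^\nu$ such that*

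$$g^\nu\ge c_y^\nu\,e_y\,(R_y^\nu)^2$$

*on a fixed neighbourhood $J$ of $y$ in $Y$, where $c_y^\nu\to c_y$ uniformly on $J$.*

**Proof.** Let $J$ be a compact interval on which $c_y>0$, so that $g=c_y|s-y|^q$ on $J$. Let $z^\nu$ minimize $g^\nu$ on $J$. Then $z^\nu\to y$, and along a subsequence one of two cases occurs.

If $z^\nu$ is interior to $J$, then $(g^\nu)'(z^\nu)=0$. This forces $q\ge2$, and

$$g^\nu(s)\ge g^\nu(s)-g^\nu(z^\nu)=(s-z^\nu)^2\,g^\nu[z^\nu,z^\nu,s].$$

The last factor is nonnegative and tends to $c_y|s-y|^{q-2}$ in $C^{q-2}(J)$.

Otherwise $z^\nu=y$ is an endpoint of $Y$, and $g^\nu(s)\ge|s-y|\,(\pm g^\nu[y,s])$, where the last factor is nonnegative and tends to $c_y|s-y|^{q-1}$ in $C^{q-1}(J)$.

Repeat the argument with the last factor until the exponent is zero. The product of the factors split off has the form $e_y(R_y^\nu)^2$. □

## 3. Results

We begin with statements for general index sets. The first one adapts the argument of [3] to smooth perturbations.

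**Proposition 3.1.** *If $\bar x$ is $C^\infty$-strongly stable, then EMFCQ holds at $\bar x$.*

**Proof.** Suppose that (3) holds with $(\lambda,\mu)\ne0$. Let $y^j$ be the atoms of $\mu$, and let $W$ be the span of the vectors $Dh_i(\bar x)$ and $D_xG(\bar x,y^j)$.

*Case 1: $W\neq\mathbb R^n$.* Add to $G$ a small positive multiple of $\prod_j\|y-y^j\|^2$, and add to $f$ a small linear term such that $Df(\bar x)\notin W$. Then $\bar x$ is no longer stationary, so the new problem has a stationary point $x'\ne\bar x$ in $B_{\delta^*}$.

Let $\ell(x)=\chi(x)Df(\bar x)(x-\bar x)$, where $\chi$ is a cut-off function at $\bar x$ vanishing near $x'$. Replace $H$ by $H-\varepsilon\ell\lambda$ and $G$ by $G+\varepsilon\ell$, with small $\varepsilon>0$. The left side of (3) becomes $-\varepsilon(\|\lambda\|^2+\mu(Y))Df(\bar x)$. Hence both $\bar x$ and $x'$ are stationary, a contradiction.

*Case 2: $W=\mathbb R^n$.* The problems $(f,H+\varepsilon\lambda,G-\varepsilon)$ have feasible points $x_\varepsilon\to\bar x$ as $\varepsilon\downarrow0$. Let $(\xi,\tau)$ be an accumulation point of the normalized vectors $(x_\varepsilon-\bar x,\varepsilon)$. Then $\tau\ge0$, $DH(\bar x)\xi=-\tau\lambda$ and $D_xG(\bar x,y^j)\xi\ge\tau$. Multiplying (3) by $\xi$ gives first $\tau=0$ and then $\xi\perp W$. So $(\xi,\tau)=0$, a contradiction. □

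The next proposition derives existence from uniqueness. It also provides the invariant on which the necessity proofs rest.

**Proposition 3.2.** *Let EMFCQ hold at $\bar x$. Assume that, for all small $v$, the problem $(f-v^\top x,H,G)$ has at most one stationary point in some fixed ball around $\bar x$. Then for every sufficiently small $\delta>0$ there are $\gamma>0$ and $\sigma\in\{1,-1\}$ such that the following holds for each $\hat P$ of class $C^2$ with $\|\hat P-P\|_{2,\delta}<\gamma$.*

(i) *$\hat P$ has a stationary point in $B_\delta$.*

(ii) *Let $Y$ be an interval, let $\hat P$ be smooth, and let $\bar x$ be its only stationary point in $B_\delta$. Assume, for $\hat P$, that HLICQ holds, that all active indices are simple and have positive mass, and that $Q^+$ is nondegenerate. Then $(-1)^{\operatorname{ind}Q^+}=\sigma$.*

**Proof.** (i) Take $\delta\le\delta_0$ and $\gamma\le\gamma_0$. The first order Taylor remainders of $\hat H$ and $\hat G(\cdot,y)$ on $B_\delta$ are bounded by $K\|x'-x\|^2$, with $K$ independent of $\delta$ and $\hat P$.

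Let $z\in B_{\delta/4}$, and let $x\in B_\delta$ be stationary for the objective $\frac12\|\cdot-z\|^2$ under the constraints of $\hat P$. By Lemma 2.3 (i), its multiplier satisfies $\|\lambda\|+\mu(Y)\le2C_0\delta$. Therefore $(x-z)^\top(x'-x)\ge-2C_0K\delta\|x'-x\|^2$ for all feasible $x'\in B_\delta$. If $8C_0K\delta\le1$, this gives

$$\|x'-z\|^2\ge\|x-z\|^2+\tfrac12\|x'-x\|^2. \tag{8}$$

For small $\gamma$ the feasible set meets $B_{\delta/4}$. A feasible point nearest to $z$ is then interior to $B_\delta$, hence stationary for this objective. By (8), it is the only such stationary point in $B_\delta$. Denote it by $\hat\Pi(z)$. The map $\hat\Pi$ is continuous. By Lemma 2.3 (iii), it tends uniformly to the map $\Pi$ of $P$ as $\|\hat P-P\|_{2,\delta}\to0$.

Choose $\rho>0$ such that $\bar z=\bar x-\rho\nabla f(\bar x)$ is interior to $B_{\delta/4}$, and put

$$\hat F(z)=z-\hat\Pi(z)+\rho\nabla\hat f(\hat\Pi(z)).$$

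If $\hat F(z)=\rho v$, then $x=\hat\Pi(z)$ is stationary for $(\hat f-v^\top x,\hat H,\hat G)$, and $z=x-\rho(\nabla\hat f(x)-v)$.

The map $F$ belonging to $P$ vanishes at $\bar z$. By our assumption, it is injective on a small closed ball $Z$ around $\bar z$. A continuous injective map has Brouwer degree $\pm1$ at the image of an interior point [2]. Let $\sigma=\deg(F,Z,0)$. For small $\gamma$ we also have $\deg(\hat F,Z,0)=\sigma$. So $\hat F$ has a zero in the interior of $Z$, which proves (i).

(ii) The only possible zero is now $\hat z=\bar x-\rho\nabla\hat f(\bar x)$. We drop the hats on the data and use the reduction approach [5]. Near $\bar x$, the inequality constraints reduce to $\varphi_y(x)\ge0$, $y\in Y_0$, where the smooth function $\varphi_y(x)$ is the minimum of $G(x,\cdot)$ near $y$. The Hessian of the Lagrangian of this finite problem equals $Q^+$ on $T^+$.

The manifold $\Sigma=\{H=0,\ \varphi_y=0,\ y\in Y_0\}$ has tangent space $T^+$ at $\bar x$. Let $(\bar\lambda,\bar\mu)$ be the multiplier at $\bar x$. For $x\in\Sigma$ and $(x,\lambda,\mu)$ near $(\bar x,\rho\bar\lambda,\rho\bar\mu)$, put

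$$N=\sum_i\lambda_i\nabla h_i(x)-\sum_{y\in Y_0}\mu_y\nabla\varphi_y(x),\qquad \Phi(x,\lambda,\mu)=x+N.$$

All $\mu_y$ are positive, so $\hat\Pi\circ\Phi=x$ and $\hat F\circ\Phi=\rho\nabla f(x)+N$.

With respect to $T^+\oplus(T^+)^\perp$, the Jacobians of $\Phi$ and $\hat F\circ\Phi$ at the base point are block triangular. They share the invertible block which maps $(\lambda,\mu)$ onto $(T^+)^\perp$. For $\hat F\circ\Phi$, the other diagonal block is $\rho Q^+$. For $\Phi$, it is the Hessian of $\frac12\|\cdot-\hat z\|^2$ on $\Sigma$, which is positive definite by (8). Hence $\Phi$ is a local diffeomorphism and $\sigma=\operatorname{sign}\det D\hat F(\hat z)=(-1)^{\operatorname{ind}Q^+}$. □

We shall use part (i) in the following form.

> **(∗)** Let $k$ be finite and let EMFCQ hold. If $\bar x$ is not $C^k$-strongly stable, then there are problems $P^\nu$ with $\|P^\nu-P\|_{k,1/\nu}<1/\nu$ which have two different stationary points $x_0^\nu,x_1^\nu\in B_{1/\nu}$.

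Indeed, if no such problem existed for some $\nu$, then Proposition 3.2 (i) would give stability with $\delta^*=1/\nu$.

The set $Y$ is *Whitney regular* if there is $K$ such that any $y,y'\in Y$ with $\|y-y'\|\le1/K$ are joined in $Y$ by a path of length at most $K\|y-y'\|$. Compact convex sets and compact manifolds with corners have this property. Integration along such paths shows that, for $\delta\le1$ and $w,w'\in B_\delta\times Y$,

$$|\varphi(w')-\varphi(w)-D\varphi(w)(w'-w)|\le C\|\varphi\|_{2,\delta}\|w'-w\|^2, \tag{9}$$

where $C$ depends only on $n$ and $Y$.

**Theorem 3.3.** *Let $Y\subset\mathbb R^r$ be Whitney regular and let $\bar x$ be a local minimizer. The following are equivalent.*

(a) *$\bar x$ is $C^2$-strongly stable.*

(b) *$\bar x$ is $C^\infty$-strongly stable.*

(c) *EMFCQ holds at $\bar x$, and every perturbation of $P$ by polynomials of degree at most $2n$ with sufficiently small coefficients has at most one stationary point in some fixed ball around $\bar x$.*

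**Proof.** Clearly (a) implies (b), and (b) implies (c) by Proposition 3.1. Assume (c).

Local minimizers near $\bar x$ are stationary. Hence, for small $\delta$, the point $\bar x$ is the only minimizer of $P$ on $B_\delta$. By Lemma 2.3, the minimizers on $B_\delta$ of slightly perturbed problems lie near $\bar x$ and are stationary. So, for small perturbations as in (c), a stationary point in $B_\delta$ is the unique minimizer on $B_\delta$. We show that the failure of (a) contradicts this.

Take the sequence (∗) with $k=2$, and write $P^\nu-P=(\tilde f,\tilde H,\tilde G)$. We omit $\nu$ from the points and assume $f^\nu(x_1)\le f^\nu(x_0)$. Choose multipliers $(\lambda,\mu)$ at $x_0$ as in Lemma 2.3 (iii), and group the atoms by their limits. This gives $J\le n$ groups, with total masses $m_1,\dots,m_J$. In the $j$-th group choose an atom $y^j$ which minimizes $D_xG^\nu(x_0,y)(x_1-x_0)$. Then

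$$v=\sum_jm_jD_xG^\nu(x_0,y^j)-\int D_xG^\nu(x_0,y)\,d\mu(y)$$

tends to zero and satisfies $v(x_1-x_0)\le0$. Add $v(x-x_0)$ to $\tilde f$. The inequality $f^\nu(x_1)\le f^\nu(x_0)$ is preserved. Moreover, $x_0$ now has a multiplier with the atoms $y^1,\dots,y^J$, and these stay apart as $\nu\to\infty$.

Replace $\tilde f$ and each $\tilde h_i$ by its first order Taylor polynomial at $x_0$ plus $\theta\|x-x_0\|^2$, with $\theta$ chosen to preserve the value at $x_1$. These numbers $\theta$ tend to zero.

To treat $\tilde G$, let $\ell_j(x,y)$ be its first order Taylor polynomial at $(x_0,y^j)$, and put

$$\omega_j(y)=\prod_{i\ne j}\frac{\|y-y^i\|^2}{\|y^j-y^i\|^2},\qquad \psi_j(y)=\omega_j(y)\big(1-D\omega_j(y^j)(y-y^j)\big).$$

Then $\psi_j-\delta_{ij}=O(\|y-y^i\|^2)$ on $Y$, uniformly in $\nu$. Apply (9) at the node nearest to $y$. Since the nodes stay apart, there is a constant $C_1$ such that on $B_{1/\nu}\times Y$

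$$\Big|\tilde G-\sum_j\psi_j\ell_j\Big|\le E:=\frac{C_1}{\nu}\Big(\|x-x_0\|^2+\prod_j\|y-y^j\|^2\Big).$$

For $J=0$ the product is one and the estimate is trivial.

Replace $\tilde G$ by its majorant $\sum_j\psi_j\ell_j+E$. This polynomial has degree at most $2n$, and its coefficients tend to zero. It has the same value and gradient as $\tilde G$ at each $(x_0,y^j)$. In the resulting problem, $x_0$ is stationary, while $x_1\neq x_0$ is feasible and has no larger objective value. This is the desired contradiction. □

**Remark 3.4.** If $Y$ is finite, (a) and (b) are equivalent for every stationary point. To see this, assume (b) and take the sequence (∗) with $k=2$. Replace the perturbations of the objective and of all constraints by quadratic polynomials, as was done for $\tilde h_i$ above. Then $x_0$ stays stationary. The stationarity equation at $x_1$ acquires a residual $o(\|x_1-x_0\|)$, which can be removed by adding a small quadratic form in $x-x_0$ to the objective. This contradicts (b).

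*From now on, $Y$ is a compact interval of positive length.* We consider two conditions.

**(A)** For every multiplier at $\bar x$, the form $Q^-$ is positive definite on $T^-$.

**(B$_k$)** HLICQ holds, $q(y)\le k$ for all $y\in Y_0$, and the forms $Q^-$ on $T^-$ and $Q^+$ on $T^+$ are nondegenerate and have the same index.

**Proposition 3.5.** *Let $k$ be finite and let EMFCQ hold at $\bar x$. Each of (A) and (B$_k$) implies that $\bar x$ is $C^k$-strongly stable.*

**Proof.** Otherwise take the sequence (∗), with multipliers $(\lambda_i,\mu_i)$ at $x_i$, $i=0,1$, as in Lemma 2.3 (iii). We pass to subsequences freely and mostly omit $\nu$. The mean $(\lambda,\mu)$ of the two limit multipliers is a multiplier at $\bar x$, and $A$, $T^\pm$, $Q^\pm$ refer to it.

Put $t=\|x_1-x_0\|$ and $d^\nu=(x_1-x_0)/t\to d$. Define

$$g_i=G^\nu(x_i,\cdot),\qquad a^\nu=\int_0^1D_xG^\nu(x_0+\tau td^\nu,\cdot)\,d\tau,\qquad M^\nu=\int_0^1DH^\nu(x_0+\tau td^\nu)\,d\tau.$$

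Then $g_i\ge0$, $g_i\to g$ in $C^k(Y)$, and $a^\nu\to a$ in $C^{k-1}(Y)$. Moreover, $g_1-g_0=t\,a^\nu d^\nu$ and $M^\nu d^\nu=0$. In particular, $d\in T$.

*Step 1: An identity.* Uniformly on $Y$,

$$D_xG^\nu(x_i,\cdot)=a^\nu+(i-\tfrac12)\,t\,d^\top D_x^2G(\bar x,\cdot)+o(t),$$

and analogous expansions hold for $f^\nu$ and $H^\nu$. Subtracting the two stationarity equations gives

$$\frac1t\int a^\nu\zeta^\nu\,d(\mu_1-\mu_0)\to\zeta^\top Ad\qquad\text{whenever }\ker M^\nu\ni\zeta^\nu\to\zeta. \tag{10}$$

*Step 2: We have $d\in T^-$ and $Q^-(d)\le0$.* Since $g_i$ vanishes at the atoms of $\mu_i$, the choice $\zeta^\nu=d^\nu$ yields

$$d^\top Ad+\lim\frac1{t^2}\Big(\int g_1\,d\mu_0+\int g_0\,d\mu_1\Big)=0. \tag{11}$$

Let $s\to y$ be an atom of $\mu_0$ whose mass has a positive limit. By (11), $g_1(s)=t\,a^\nu(s)d^\nu$ is $O(t^2)$. Hence $u_d(y)=0$.

If $y$ is interior, then $g_0'(s)=0$, so $g_1'(s)=t(u_d'(y)+o(1))$. Expanding the inequality $g_1(s+t\tau)\ge0$, we obtain

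$$\liminf\frac{g_1(s)}{t^2}\ge-\tau u_d'(y)-\frac{\tau^2}2g''(y)\qquad\text{for all }\tau\in\mathbb R. \tag{12}$$

If $q(y)>2$, this forces $u_d'(y)=0$. If $q(y)=2$, the maximum of the right side is $u_d'(y)^2/(2g''(y))$. The atoms of $\mu_1$ are treated in the same way. Thus $d\in T^-$, and (11) gives $Q^-(d)\le0$. This contradicts (A).

*Step 3: The case (B$_k$).* Now both $\mu_i$ tend to $\mu$. Let $V_-\subset T^+$ be a maximal subspace on which $Q^+$ is negative definite. Let $V_+\subset T^-$ be a maximal subspace on which $Q^-$ is positive definite. By (7) and (B$_k$), we have $T^-=V_-\oplus V_+$. Write $d=\xi+\eta$ accordingly. Since $d\ne0$,

$$Q^-(\eta)-Q^+(\xi)>0. \tag{13}$$

For $y\in Y_0$ and $i=0,1$, Lemma 2.6 provides splitting sequences with $g_i\ge c_{y,i}\,e_yR_{y,i}^2$ near $y$. Here the assumption $q(y)\le k$ is used. For large $\nu$, every atom of $\mu_i$ is therefore a root of some $e_yR_{y,i}$.

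Since $p(y)\le k-1$, Lemma 2.5 provides vectors $\xi_i\in\ker M^\nu$ with $\xi_i\to\xi$ and

$$w_i:=a^\nu\xi_i=v_{y,i}\,e_yR_{y,i}\qquad\text{near each }y\in Y_0.$$

In particular, $w_i$ vanishes at the atoms of $\mu_i$. Apply (10) to $\zeta^\nu=d^\nu-\xi_0-\xi_1$, which tends to $\eta-\xi$. This gives

$$\eta^\top A\eta-\xi^\top A\xi+\lim\Big(\int\frac{g_0+tw_0}{t^2}\,d\mu_1+\int\frac{g_1-tw_1}{t^2}\,d\mu_0\Big)=0. \tag{14}$$

Near $y$, completing the square yields

$$\frac{g_i\pm tw_i}{t^2}\ge e_y\Big(c_{y,i}\frac{R_{y,i}^2}{t^2}\pm v_{y,i}\frac{R_{y,i}}t\Big)\ge-\frac{e_yv_{y,i}^2}{4c_{y,i}}. \tag{15}$$

By (6), both integrands in (14) have lower limit at least $-\kappa_y(\xi)/2$ at atoms tending to $y$.

For $y\in Y_2(\mu)$ this can be improved. Here $R_{y,i}(s)=s-z_i$, and $z_i$ is the only atom of $\mu_i$ near $y$. From $g_0'(z_0)=g_1'(z_1)=0$ we get

$$\frac{z_1-z_0}t\to\tau:=-\frac{u_d'(y)}{g''(y)}.$$

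The middle term of (15), evaluated at $z_1$ for the first integrand and at $z_0$ for the second, therefore tends to

$$\frac{g''(y)}2\tau^2+u_\xi'(y)\tau=\frac{u_\eta'(y)^2-u_\xi'(y)^2}{2g''(y)}.$$

Inserting these bounds into (14) gives $Q^-(\eta)-Q^+(\xi)\le0$, which contradicts (13). □

For the next two propositions, assume that $\bar x$ is $C^k$-strongly stable for some $k\le\infty$. By Proposition 3.1, we may apply Proposition 3.2 with some $\delta\le\delta^*$. Choose a finite $l$ with $2\le l\le k$ and $\gamma\le\gamma_0$ such that Proposition 3.2 and the uniqueness in Definition 2.1 apply to all smooth $\hat P$ with $\|\hat P-P\|_{l,\delta^*}<\gamma$.

Let $\mathcal N$ be the set of those $\hat P$ among them for which $\bar x$ is stationary. All modifications below keep $\bar x$ stationary and are taken small enough to stay in $\mathcal N$. The symbols $g$, $a$, $Y_0$ and so on refer to the problem under discussion.

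**Proposition 3.6.** *Let $\hat P\in\mathcal N$ satisfy HLICQ. Then:*

(i) *$Q^+$ is nondegenerate and $(-1)^{\operatorname{ind}Q^+}=\sigma$.*

(ii) *$Q^-$ is nondegenerate and $\operatorname{ind}Q^-=\operatorname{ind}Q^+$.*

**Proof.** (i) We split all active indices into simple ones. Choose splitting sequences $R_y^\nu$ with distinct interior roots and cut-off functions $\chi_y$ at $y$. Add to $G$ the function

$$\sum_{y\in Y_0}\chi_y\,c_y\,e_y\Big((R_y^\nu)^2-(s-y)^{2\lfloor q(y)/2\rfloor}\Big)$$

of the index variable $s$. It tends to zero with all derivatives. The new active indices are the roots of the polynomials $e_yR_y^\nu$, and they are simple. Give each of the $p(y)$ roots belonging to $y$ the mass $\mu(y)/p(y)+1/\nu$. Restore stationarity by adding to $f$ a linear term, which tends to zero.

By Lemma 2.5, the new problem satisfies HLICQ, and the domain $T^\nu$ of its upper form tends to $T^+$. For $T^\nu\ni\xi^\nu\to\xi$, its curvature term at a root $z$ of $e_yR^\nu_y$ is

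$$\frac{e_y(z)\,v_y^\nu(z)^2}{2c_y(z)}\to\kappa_y(\xi).$$

So the new upper forms tend to $Q^+$. If $Q^+$ is nondegenerate, the assertion follows from Proposition 3.2 (ii).

If $Q^+$ were degenerate, adding small quadratic forms in $x-\bar x$ to $f$ would produce nondegenerate upper forms of both parities. This contradicts what has just been shown.

(ii) We lower the orders one step at a time. A step at $y$ adds $\varepsilon\chi_y(s)|s-y|^{q'}$ to $G$, with small $\varepsilon>0$. Here $q'=q(y)-2$ for interior $y$ and $q'=q(y)-1$ for an endpoint. We allow $q'=0$ only if $\mu(y)=0$. HLICQ and the multiplier are preserved.

We claim that the index of the upper form either stays the same or increases by one. There are three cases.

*Case 1: $y$ is an endpoint of even order.* The space $T^+$ is unchanged, and $Q^+$ decreases by $\mu(y)\kappa_y$, which has rank at most one.

*Case 2: $y$ is an endpoint of odd order, or an interior point with $\mu(y)=0$.* The old form is the restriction of the new one to a hyperplane.

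*Case 3: $y$ is interior and $\mu(y)>0$.* Let $b(\xi)=u_\xi^{(p-1)}(y)/(p-1)!$, where $p$ is the old value of $p(y)$. The old space is the hyperplane $\ker b$ of the new one. With a form $Q_0$ independent of $\varepsilon$,

$$Q^+_{\rm old}=Q_0+\mu(y)\kappa_y,\qquad Q^+_{\rm new}=Q_0+\frac{\mu(y)}{2\varepsilon}\,b^2 .$$

On $\ker b$ we have $Q^+_{\rm new}\le Q^+_{\rm old}$, so the index does not decrease. Since $Q^+_{\rm old}$ is nondegenerate, $Q_0$ is positive definite on a subspace $V$ of codimension at most $\operatorname{ind}Q^+_{\rm old}+1$ in $\ker b$. Fix $\zeta$ in the new space with $b(\zeta)\ne0$. For small $\varepsilon$, the form $Q^+_{\rm new}$ is positive definite on $V\oplus\mathbb R\zeta$. This proves the claim.

By (i), the parity of the index does not change. Hence the index itself does not change.

After finitely many steps, the active indices are exactly the atoms of $\mu$, and all are simple. No step was made at the points of the original set $Y_2(\mu)$. The final upper form $Q^*$ is therefore defined on a space containing the original $T^-$, and it agrees there with the original $Q^-$. Since $Q^*$ is nondegenerate, (7) gives

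$$\operatorname{ind}Q^-+\dim\ker Q^-\le\operatorname{ind}Q^*=\operatorname{ind}Q^+\le\operatorname{ind}Q^-.$$

This proves (ii). □

**Proposition 3.7.** *If $\hat P\in\mathcal N$ violates HLICQ, then $\hat P$ satisfies (A).*

**Proof.** Fix a multiplier $(\lambda,\mu)$. By Lemma 2.3 (i), the multipliers supported in $\operatorname{supp}\mu$ form a polytope. The lower space of each of them contains that of $(\lambda,\mu)$, and $Q^-$ depends affinely on the multiplier. So we may assume that $(\lambda,\mu)$ is a vertex. Then the vectors $a(y)$, $y\in\operatorname{supp}\mu$, are linearly independent as functionals on $T$.

Consider functions $\pi:Y_0\to\{0,1,\dots\}$ with $\pi\le p$ and $\pi\ge1$ on $\operatorname{supp}\mu$, for which the functionals $a^{(l)}(y)$, $0\le l<\pi(y)$, are linearly independent on $T$. Choose one with maximal sum, and let $S\subset T$ be the common kernel of these functionals. Since HLICQ fails, some $y^*\in Y_0$ has $\pi^*:=\pi(y^*)<p(y^*)$. By maximality, $a^{(\pi^*)}(y^*)$ vanishes on $S$.

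Let $\pi_1$ arise from $\pi$ by increasing the value at $y^*$ by one. Where $\pi_1(y)>0$, put $o(y)=2\pi_1(y)$ for interior $y$ and $o(y)=2\pi_1(y)-1$ for endpoints. Then $o(y)\le q(y)$. We construct three problems in $\mathcal N$, all with the multiplier $(\lambda,\mu)$. Below, $\chi$ is a cut-off function at $y^*$ which vanishes near the other points with $\pi_1>0$.

*The problem $P_1$.* Add to $G$ a small positive multiple of $\prod_{\pi_1(y)>0}|s-y|^{o(y)}$. The active indices are now the points with $\pi_1(y)>0$, and their orders are $o(y)$. The upper form $Q_1$ is defined on $S$.

*The problem $P_2$.* Add to the constraint of $P_1$ a small positive multiple of $\chi(s)|s-y^*|^{\max\{o(y^*)-2,0\}}$. This problem satisfies HLICQ, and its upper form $Q_2$ is again defined on $S$. It has no curvature term at $y^*$, since $u_\xi$ vanishes there to order $\pi^*+1$ for $\xi\in S$. Hence $Q_1-Q_2$ is positive semidefinite of rank at most one.

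*The problem $P_w$.* For $w\in\mathbb R^n$ not orthogonal to $S$, add to the constraint of $P_1$ the function $\varepsilon\chi(s)(s-y^*)^{\pi^*}w^\top(x-\bar x)$. If $\pi^*=0$, then $\mu(y^*)=0$, so the multiplier is preserved in all cases. In the family of Definition 2.4, only $a^{(\pi^*)}(y^*)$ changes, namely by $\varepsilon\,\pi^*!\,w^\top$. So $P_w$ satisfies HLICQ, and its upper form is the restriction of $Q_1$ to $S\cap w^\perp$.

By Proposition 3.6 (i), the form $Q_2$ and the restrictions of $Q_1$ to all hyperplanes of $S$ are nondegenerate, and their indices have the same parity. We claim that $Q_2$ is positive definite.

This is trivial for $S=\{0\}$. For $\dim S=1$ it follows by comparison with the hyperplane $\{0\}$. Let $\dim S\ge2$. A nonzero isotropic vector of $Q_1$ lies in a hyperplane which is $Q_1$-orthogonal to it, and $Q_1$ would be degenerate on this hyperplane. So $Q_1$ is definite. If it were negative definite, then $Q_2$ would have index $\dim S$ and the restrictions of $Q_1$ would have index $\dim S-1$, which is impossible. Hence $Q_1$ is positive definite, and $\operatorname{ind}Q_2$ is even and at most one. This proves the claim.

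By Proposition 3.6 (ii), the lower form of $P_2$ is positive definite. In passing from $\hat P$ to $P_2$, neither $a$ nor $A$ has changed, no order has increased, and $g''$ has not decreased at interior atoms. By (4), the lower space of $\hat P$ is contained in that of $P_2$, and on it the lower form of $\hat P$ is at least that of $P_2$. □

We can now prove the characterization.

**Theorem 3.8.** *Let $P$ be smooth, let $Y$ be a compact interval of positive length, and let $k\in\{2,3,\dots,\infty\}$. A stationary point $\bar x$ of $P$ is $C^k$-strongly stable if and only if EMFCQ holds at $\bar x$ and at least one of the conditions (A) and (B$_k$) is satisfied.*

**Proof.** Sufficiency follows from Proposition 3.5, since (B$_\infty$) implies (B$_k$) for some finite $k$.

Conversely, let $\bar x$ be $C^k$-strongly stable. EMFCQ holds by Proposition 3.1, and $P\in\mathcal N$.

*Case 1: HLICQ fails.* Then (A) holds by Proposition 3.7.

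*Case 2: HLICQ holds and all orders are at most $k$.* Then (B$_k$) holds by Proposition 3.6.

*Case 3: HLICQ holds and some $y\in Y_0$ has order $q>k$.* Let $\chi$ be a cut-off function at $0$, and subtract $\chi((s-y)/\varepsilon)\,g(s)$ from $G$. The derivatives of this function up to order $k$ are $O(\varepsilon^{q-k})$, so the new problem lies in $\mathcal N$ for small $\varepsilon>0$. It has an interval of active indices and thus violates HLICQ. The unique multiplier of $P$ remains a multiplier. Since $q>2$, its space $T^-$ and its form $Q^-$ are unchanged. By Proposition 3.7, $P$ satisfies (A). □

**Corollary 3.9.** *Consider smooth problems with $n$ variables, $m$ equality constraints and a compact index interval of positive length. Put $k^*=\max\{2,2(n-m-1)\}$.*

(i) *A $C^k$-strongly stable point which is not a local minimizer satisfies (B$_k$), and in particular HLICQ.*

(ii) *Every $C^\infty$-strongly stable point is $C^{k^*}$-strongly stable.*

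(iii) *For each $k$ with $3\le k\le k^*$, there is a problem with a stationary point which is $C^k$- but not $C^{k-1}$-strongly stable. Its objective is quadratic and its constraints are affine in $x$.*

**Proof.** (i) Let $x^\nu=\bar x+td^\nu\to\bar x$ be feasible, with $f(x^\nu)<f(\bar x)$ and unit vectors $d^\nu\to d$. For any multiplier at $\bar x$, expanding $L$ gives

$$\tfrac12d^\top Ad+\limsup\, t^{-2}\int G(x^\nu,y)\,d\mu(y)\le0 .$$

The argument around (12), with $g_0=g$ and $g_1=G(x^\nu,\cdot)$, shows that $d\in T^-$ and $Q^-(d)\le0$. So (A) fails.

(ii) If (A) holds, the point is $C^2$-strongly stable. Otherwise (B$_\infty$) holds with positive index. Then $T^+\ne\{0\}$, and HLICQ gives $\sum_yp(y)\le n-m-1$. Hence all orders are at most $k^*$.

(iii) After an affine change of the index variable, $Y=[0,1]$. Put $p=\lceil k/2\rceil$, so that $p\le n-m-1$, and let

$$f=x_1+\sum_{j=2}^px_j^2-\sum_{j=p+1}^{n-m}x_j^2,\qquad h_i=x_{n-m+i},\qquad G=y^k+\sum_{j=1}^px_jy^{j-1}.$$

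At $\bar x=0$ we have $Y_0=\{0\}$ and $q(0)=k$. HLICQ holds, and the multiplier is given by $\lambda=0$, $\mu(0)=1$. Moreover,

$$T^-=\{\xi\in T\mid\xi_1=0\},\qquad T^+=\{\xi\in T\mid\xi_1=\dots=\xi_p=0\}.$$

Both forms are restrictions of $D^2f$, and both are nondegenerate of index $n-m-p\ge1$. So (B$_k$) holds, while (A) and (B$_{k-1}$) fail. □

**Remark 3.10.** Problem (2) is the case $k=n=3$, $m=0$ of this construction. On a finite-dimensional space of smooth perturbations, the seminorms $\|\cdot\|_{2,\delta^*}$ and $\|\cdot\|_{3,\delta^*}$ have the same kernel and are therefore equivalent. Thus the origin in (2) passes Kojima's test within every such space, although it is not strongly stable. In particular, Theorem 3.3 fails for non-minimizers, whatever bound on the degree is used.

**Remark 3.11.** The curvature terms of degenerate indices cannot be omitted from (B$_k$). Let $Y=[-1,1]$, $f=x_1+\alpha x_3^2$ and $G=y^4+x_3y^2+x_2y+x_1$. At the origin, $T^-=T^+$ is the $x_3$-axis, and

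$$Q^-=2\alpha\,\xi_3^2,\qquad Q^+=(2\alpha+\tfrac12)\,\xi_3^2 .$$

For $k=2,3$, the origin is $C^k$-strongly stable exactly when $\alpha>0$. For $k\ge4$, it is so exactly when $\alpha>0$ or $\alpha<-\frac14$.
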